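# Analytic Portfolio Objectives and the State Dimension of Time-consistent HJB Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When preferences depend on the current state, equilibrium portfolios are described by an extended Hamilton–Jacobi–Bellman (HJB) equation with additional state variables. Gu, Si and Zheng removed these variables for a utility deviation-risk objective and asked whether this can be done in general. We answer the question for unconstrained investment in diffusion factor markets and real analytic, locally risk averse utilities of terminal wealth. The utility may depend on the current time, wealth, factors and expected terminal wealth. We consider finite systems of local evolution equations in the original variables, of any order and with any unknowns. Such a system can reproduce the Taylor series of the equilibrium at the horizon, in all markets near a given Black–Scholes market, if and only if the utility has finite rank. Under growth and nondegeneracy conditions, the same criterion holds for exact short-horizon equilibria. We also treat analytic utilities of the initial and terminal states, increasing in wealth, in markets whose interest rate may depend on wealth. In the same Taylor sense and at almost every state, the least number of auxiliary variables coupled through a diagonal is the degree of a Hilbert polynomial of the marginal utility. Every value from zero to the state dimension occurs.

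**Keywords:** time inconsistency, extended HJB equation, state dependent utility, deviation-risk, dimension reduction, realization theory.

**AMS MSC2020:** 49L20, 91G10, 93B15, 93E20

## 1. Introduction

An expected utility investor needs one value function of the current time and state. This changes when the objective is nonlinear in a conditional expectation, as in mean-variance analysis, or depends on the state from which it is evaluated. The usual solution concept is then an equilibrium between the investor's successive selves. Björk and Murgoci [4] and Björk et al. [3] describe equilibria by an extended HJB system, and Lindensjö [14] shows that regular equilibria solve it. The system records how every self evaluates every continuation, so it contains a second copy of the state variables.

Sometimes the second copy can be avoided. Basak and Chabakauri [2] solve a mean-variance problem by the law of total variance. Björk et al. [5], who allow wealth dependent risk aversion, doubt that this method extends to other objectives. Gu, Si and Zheng [9] do extend it, to

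$$E_t[u(X_T)]-\lambda(t,X_t,Y_t)\big(E_t[X_T^\beta]-(E_t[X_T])^\beta\big),\tag{1.1}$$

where $X$ is wealth and $Y$ is a market factor. They obtain three equations in the original variables $(t,x,y)$. They leave open whether a comparable reduction exists for a utility $u(X_t,X_T)$, or for general objectives; see [9, Remark 2.4 and Section 5].

Later work has studied the solvability of the enlarged system. Lei and Pun [13] prove local well-posedness for fully nonlinear equations of equilibrium type. Lü et al. [15] prove global well-posedness for uniformly elliptic problems whose costs depend on the initial time, and note that their reduction does not cover dependence on the initial state. Possamaï and Rodriguez Polo [16] treat state dependence, with uncontrolled volatility, by backward equations indexed by a reference state. These papers do not ask whether the additional variables are necessary.

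There are also results on which statistics obey a recursion. Hu and Wang [11] show that the identity behind the law of total variance characterizes Jensen gaps, and Rowland et al. [17] study statistics that are closed under Bellman updates. Such results cannot exclude a reduced HJB system. Its unknowns need not be statistics of terminal wealth, and it has to reproduce only the control.

Our main result, Theorem 2.5, settles the question for analytic, locally risk averse utilities of terminal wealth. A finite system of local equations in $(t,x,y)$, valid for all factor markets near one Black–Scholes market, exists exactly when the utilities of the different selves span a finite-dimensional space. Sufficiency is elementary and explains (1.1). The contribution is necessity. We put no restriction on the order of the system or on the meaning of its unknowns, and we require only that it give the right Taylor series of the control at one point of the horizon.

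Theorem 2.6 counts the variables that are needed for analytic utilities of the initial and terminal states, when the interest rate may depend on wealth. Among systems coupled through a diagonal, and in the same Taylor sense, the minimum at almost every state is the degree of a Hilbert polynomial. Some objectives require the full doubling of [4].

The method comes from the realization theory of Fliess [8]. Lie algebraic arguments of this kind were applied to filters by Hazewinkel et al. [10] and to forward rates by Björk and Svensson [6]. There the reduced model has a finite-dimensional state. Here its state is a vector of functions, so it is not enough to exhibit an infinite-dimensional Lie algebra. We use instead the Noetherian property of a ring of differential operators. It turns the existence of a reduced system into a unique continuation property, which we then show forces finite rank.

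Section 2 gives the model, the two theorems and their proofs. Section 3 applies them to three families of objectives, and Section 4 concludes. The Appendix proves Proposition 2.4 and Lemmas 2.7 and 2.8.

## 2. Model and Main Results

The market has a bond with interest rate $r$, a stock with volatility $\sigma>0$ and market price of risk $\kappa$, and $\ell\ge1$ factors. If $\theta$ is the amount held in the stock, we use $\pi=\sigma\theta/X\in\mathbb R$ as the control. Then

$$dX=X[(r+\kappa\pi)\,dt+\pi\,dW],\qquad dY=m\,dt+\chi\,dW+(a-\chi\chi^\top)^{1/2}dW^\perp,$$

where $W$ and $W^\perp$ are independent Brownian motions of dimensions $1$ and $\ell$.

Write $\Xi=(\log X,Y)$, with values $\xi=(s,y)\in\mathbb R^n$, $n=1+\ell$. Its generator is

$$\mathcal L^\pi=\mathcal A+\pi(\kappa+\chi\cdot\nabla_y)\partial_s+\tfrac12\pi^2\Lambda,\tag{2.1}$$

where

$$\mathcal A=r\partial_s+m\cdot\nabla_y+\tfrac12\operatorname{tr}(a\nabla_y^2),\qquad \Lambda=\partial_s^2-\partial_s .$$

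The objective at $(t,\xi)$ is

$$J(t,\xi;\pi)=E_{t,\xi}[F(t,\xi,b;\Xi_T)],\qquad b=\log E_{t,\xi}[X_T/X_t].\tag{2.2}$$

We write $F=F(q';\xi)$ and call $q'=(t',\xi',b')$ the preference parameter. The operators in (2.1) act on $\xi$. The class (2.2) contains (1.1) and the objectives $E_t[u(X_t,X_T)]+G(X_t,E_t[X_T])$ of [4].

Assumptions S1 and S2 hold throughout. S3 is used only where stated.

**S1.** A market is a tuple $c=(r,\kappa,m,\chi,a)$ of $C_b^\infty$ functions of $(t,y)$, with $\kappa$ and $a-\chi\chi^\top$ uniformly positive. A constant market $c^0$ is fixed, and closeness to $c^0$ refers to the $C_b^\infty$ topology.

**S2.** $F$ is real analytic for $t'$ in an open interval containing $[0,T]$ and all $\xi',b',\xi$. Moreover, $\Lambda F(T,\xi,0;\xi)<0$ for all $\xi$.

**S3.** For $t'\in[0,T]$ and bounded $b'$, each derivative of $F$, including $F$ itself, is bounded by $Ce^{C|\xi-\xi'|}$ for some $C$. At the points $(T,\xi,0;\xi)$, both $-\Lambda F$ and $F_s+F_{b'}$ are bounded below by a positive constant.

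Since $\Lambda=x^2\partial_x^2$, the inequality in S2 is strict risk aversion at the horizon. We say that $F$ is a *utility of terminal wealth* if $F=F(q';s)$. Such a utility may still depend on the current factor $y'$.

**Definition 2.1** A feedback $\pi\in C_b^\infty([t_0,T]\times\mathbb R^n)$ is a *regular equilibrium* if

$$\liminf_{h\downarrow0}h^{-1}\big(J(t,\xi;\pi)-J(t,\xi;\pi^{h,v})\big)\ge0$$

for all $t\in[t_0,T)$, $\xi\in\mathbb R^n$ and $v\in\mathbb R$. Here $\pi^{h,v}$ equals $v$ on $[t,t+h)$ and $\pi$ afterwards.

We recall the extended HJB system. Under S3, a feedback in $C_b^\infty$ defines smooth functions

$$f(t,\xi;q')=E_{t,\xi}[F(q';\Xi_T)],\qquad U(t,\xi)=E_{t,\xi}[X_T].$$

Put $\mathbf f=(f,U)$ and $\bar q=(t,\xi,\log U-s)$. For a pair $g=(g_1,g_2)$ of the same type as $\mathbf f$, let

$$\langle g\rangle=(g_1+f_{b'}\,g_2/U)\big|_{q'=\bar q}.$$

By Itô's formula, the limit in Definition 2.1 is $-\langle(\partial_t+\mathcal L^v)\mathbf f\rangle$. This is a quadratic in $v$ that vanishes at $v=\pi(t,\xi)$. Hence, where $\langle\Lambda\mathbf f\rangle<0$, the equilibrium condition is

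$$(\partial_t+\mathcal L^\pi)\mathbf f=0,\qquad \mathbf f(T)=(F,e^s),\qquad \pi=-\frac{\langle(\kappa+\chi\cdot\nabla_y)\partial_s\mathbf f\rangle}{\langle\Lambda\mathbf f\rangle}.\tag{2.3}$$

We now specify the systems that are allowed to replace (2.3).

**Definition 2.2** An *HJB system with $e$ auxiliary variables* has an unknown $w(t,\xi,\zeta)\in\mathbb R^N$, $\zeta\in\mathbb R^e$, and the form

$$\begin{aligned}-\partial_tw&=\mathcal H\big(t,\xi,\zeta,\,j^pc(t,\xi),\,j^pw(t,\xi,\zeta),\,j^pw(t,\xi,0)\big),\qquad w(T)=w_T,\\ \pi&=\Theta\big(t,\xi,\,j^pc(t,\xi),\,j^pw(t,\xi,0)\big).\end{aligned}\tag{2.4}$$

Here $N,p\ge1$ are arbitrary, and $j^p$ lists all derivatives of order at most $p$ in $(\xi,\zeta)$. The maps $\mathcal H,\Theta,w_T$ are smooth. They may depend on $F$, $T$ and $c^0$ in any way, but the market $c$ enters only as displayed.

Given $\xi_0$, these maps need only be defined near the values of their arguments at $(T,\xi_0,0)$ in the market $c^0$. For $e=0$, (2.4) is an ordinary system of evolution equations in $(t,x,y)$. The system of [9] has $e=0$ and $N=3$. For $F=F(\xi';\xi)$, the extended system has $e=n$, with $w=f(t,\xi;\xi+\zeta)$.

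Both (2.3) and (2.4) have unique formal power series solutions at the horizon, because the coefficients of $(T-t)^{k+1}$ are determined by those of lower order. Any smooth solution has this Taylor series.

**Definition 2.3** System (2.4) *realizes the problem at $\xi_0$* if, for every market sufficiently close to $c^0$, (2.3) and (2.4) give the same Taylor series of $\pi$ at $(T,\xi_0)$.

The next result shows that these series come from actual equilibria. It is a local existence result in the spirit of [13].

**Proposition 2.4** *Let $F$ be a utility of terminal wealth satisfying S3. In every market there is a regular equilibrium on some interval $[t_0,T]$, $t_0<T$, which solves (2.3).*

Proof: See Appendix. □

We can now state the main results.

**Theorem 2.5** *Assume S1 and S2, let $F$ be a utility of terminal wealth, and fix $\xi_0\in\mathbb R^n$. The following are equivalent.*

*(a) $F$ has finite rank, that is, $F(q';s)=\sum_{i=1}^k\gamma_i(q')\phi_i(s)$ for some finite $k$.*

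*(b) Some HJB system without auxiliary variables realizes the problem at $\xi_0$.*

*Under S3 they are also equivalent to:*

*(c) Some HJB system without auxiliary variables has, in every market sufficiently close to $c^0$, a smooth solution near $(T,\xi_0)$ whose control coincides there with a regular equilibrium.*

For the second theorem, let $F=F(\xi';\xi)$ depend on the whole initial and terminal states, but not on $t'$ or $b'$. Define

$$d_k=\max_{\xi'}\ \dim\operatorname{span}\{\partial_{\xi'}^\alpha F_s(\xi';\cdot):|\alpha|\le k\}.$$

**Theorem 2.6** *Assume S2 and $F_s(\xi;\xi)>0$ for all $\xi$. Allow $r$ in S1 to depend on $(t,s,y)$. For large $k$, $d_k$ is a polynomial in $k$, of some degree $d(F)\in\{0,\dots,n\}$. For almost every $\xi_0$, the least number of auxiliary variables of an HJB system realizing the problem at $\xi_0$ is $d(F)$.*

**Remark 2.1** A family of markets is needed for the question to have content, since for a single market one could take the equilibrium itself as $\Theta$. Correlation between stock and factors is also needed. If $\chi\equiv0$ and $F=e^{\alpha(t',y')s}$ with $0<\alpha<1$, then (2.3) gives $\pi=\kappa/(1-\alpha(t,y))$, although $F$ has infinite rank for nonconstant $\alpha$.

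**Remark 2.2** Definition 2.2 does not cover couplings by integrals, or evaluation at other points of the state space. For example, homogeneity reduces the objective $E_t[v(X_T/X_t)]$ to an equation in $(t,s-s',y)$ whose coefficients are read off at $s-s'=0$. In our terms that equation has one auxiliary variable. Theorem 2.5 decides when such a nonlocal equation can be replaced by local ones.

### 2.1 Comparing the two systems

Suppose that (2.4) realizes the problem at $\xi_0$. We regard both systems as machines whose input is the market and whose output is the control.

A *state* of (2.3) is a pair $\mathbf f=(f(\xi;q'),U(\xi))$. An *observable* is a smooth function of $t$, $\xi$ and finitely many derivatives $\partial^\alpha U(\xi)$ and $(\partial^\alpha f)(\xi;\bar q)$. An observable of (2.4) is a smooth function of $t$, $\xi$ and finitely many derivatives of $w$ at $(\xi,0)$. Both are understood as germs at $(T,\xi_0)$ and the terminal state. Tildes denote objects belonging to (2.4).

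A *field* is a finite sum $V=\sum o_\alpha\,\partial_\xi^\alpha\mathbf f$ with observable coefficients. For fields $V,Z$ and an observable $o$, put

$$\delta_Vo=\frac d{d\epsilon}\Big|_{\epsilon=0}o(\mathbf f+\epsilon V(\mathbf f)),\qquad Z'V=\frac d{d\epsilon}\Big|_{\epsilon=0}Z(\mathbf f+\epsilon V(\mathbf f)).$$

By the chain rule these are again an observable and a field. With $[Z,V]=Z'V-V'Z$, we have $[\delta_V,\delta_Z]=\delta_{[Z,V]}$.

Define

$$\Pi[g]=-\frac{\langle\partial_sg\rangle}{\langle\Lambda\mathbf f\rangle},\qquad \Gamma_{\mathbf f}(g,h)=\Pi[g]\,\partial_sh+\Pi[h]\,\partial_sg+\Pi[g]\Pi[h]\,\Lambda\mathbf f .$$

When the current market coefficients are $c$, the output of (2.3) is $o^c=\Pi[g_c]$, where $g_c=(\kappa+\chi\cdot\nabla_y)\mathbf f$. Differentiation in $T-t$ along solutions is the derivation

$$\delta^c=-\partial_t+\delta_{V_c},\qquad V_c=\mathcal A\mathbf f+\tfrac12\Gamma_{\mathbf f}(g_c,g_c).\tag{2.5}$$

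Here $\partial_t$ is taken at a fixed state, and so also acts through $\bar q$. System (2.4) likewise has an output $\tilde o^c$ and a derivation $\tilde\delta^c$. Both derivations annihilate $\xi$, send $t$ to $-1$, and commute with total differentiation in $\xi$.

Take finitely many time independent directions $c_i\in C_b^\infty$ and put $c=c^0+\sum\vartheta_ic_i$. Let $\delta_\alpha,\tilde\delta_\alpha,o_\alpha,\tilde o_\alpha$ be the coefficients of $\vartheta^\alpha$ in the Taylor series of the four objects above. Using all choices of directions, define:

- $\mathfrak g$, the Lie algebra generated by the pairs $(\delta_\alpha,\tilde\delta_\alpha)$;
- $\mathcal O$, the smallest vector space that contains the pairs $(o_\alpha,\tilde o_\alpha)$ and is stable under $\mathfrak g$.

If $(\delta,\tilde\delta)\in\mathfrak g$, we call $\delta$ *available* and $\tilde\delta$ a *companion* of $\delta$. A field $V$ is available if $\delta_V$ is. A companion of $\delta_V$ annihilates $t$, because $\delta t=\tilde\delta t$ is a constant for every pair in $\mathfrak g$.

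Write $o_T$ for the Taylor series in $\xi-\xi_0$ of an observable at time $T$ in the terminal state.

**Lemma 2.7** *If $(o,\tilde o)\in\mathcal O$, then $o_T=\tilde o_T$.*

Proof: See Appendix. □

Call a field *pointwise* if its value at $(s,y)$ depends on the state only through its restriction to that value of $y$. Let $\mathfrak P$ be the space of pointwise fields $V$ such that $\lambda V$ is available for every polynomial $\lambda(y)$.

**Lemma 2.8**

*(i) The derivation $\partial_t$ and the fields $\partial_{y_i}\mathbf f$ and $\partial_{y_i}^2\mathbf f$ are available.*

*(ii) If $V,Z\in\mathfrak P$, then $V'Z\in\mathfrak P$. Also $\partial_s^j\mathbf f\in\mathfrak P$ for $j\ge1$.*

*(iii) If $V\in\mathfrak P+\mathbb R\mathbf f$ and $Z\in\mathfrak P$, then every Taylor coefficient in $\epsilon$ of $\Gamma_{\mathbf f+\epsilon Z(\mathbf f)}(V(\mathbf f),V(\mathbf f))$ belongs to $\mathfrak P$.*

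Proof: See Appendix. □

Both lemmas also hold when $r$ may depend on $s$.

### 2.2 Proof of Theorem 2.5

Assume (a), with $k$ minimal. Then the $\gamma_i$ and $\phi_i$ are linear combinations of sections of $F$, so they inherit its regularity. Consider

$$(\partial_t+\mathcal L^\pi)w_i=0,\quad w_i(T)=\phi_i,\qquad(\partial_t+\mathcal L^\pi)U=0,\quad U(T)=e^s,$$

with $\pi$ given by (2.3) for $f=\sum\gamma_i(q')w_i$. This is an HJB system with $e=0$, and its solutions solve (2.3). Hence (b) holds. Under S3, Proposition 2.4 gives (c), with $w_i=E_{t,\xi}[\phi_i(\log X_T)]$.

A regular equilibrium solves (2.3) near $(T,\xi_0)$, where $\langle\Lambda\mathbf f\rangle<0$ by S2. Taking Taylor series shows that (c) implies (b). It remains to prove that (b) implies (a).

**Step 1: Finitely many observables control all the others.** Let $q=(t,s,y,b)$ and $q_0=(T,\xi_0,0)$. Introduce the formal power series rings

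$$\mathbb A=\mathbb R[[q-q_0]],\qquad \mathbb A'=\mathbb R[[q-q_0,\,q'-q_0]],$$

and let $\mathbb B\subset\mathbb A$ consist of the series independent of $s$. Put

$$F^b=F(q';s+b),\qquad \mathbf f^b=(F^b,e^{s+b}).$$

In the state $\mathbf f^b$, wealth will grow by the sure factor $e^b$, and $\bar q=q$.

For an observable $o$ or a field $V$, let $o^\circ$ or $V^\circ$ be the Taylor series of its value at $(t,\xi)$ in this state. Thus

$$o^\circ=\sum_{i,j\ge0}\frac{(t-T)^ib^j}{i!\,j!}\big(\partial_t^i\,\delta_{\partial_s\mathbf f}^j\,o\big)_T\in\mathbb A .$$

Fix companions of $\partial_t$ and $\delta_{\partial_s\mathbf f}$, and define $\tilde o^\circ$ by the same formula. Exponentials of derivations are multiplicative, so $\tilde o\mapsto\tilde o^\circ$ is a ring homomorphism. It commutes with $\partial_\xi$. By Lemma 2.7, $o^\circ=\tilde o^\circ$ on $\mathcal O$.

Let $(o,\tilde o)\in\mathcal O$, and let $V$ be an available field with companion $\tilde\delta$. Since $e=0$, the chain rule gives

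$$(\delta_Vo)^\circ=(\tilde\delta\tilde o)^\circ=P_{\tilde o}\,(\tilde\delta w)^\circ,\qquad P_{\tilde o}=\sum_\alpha\Big(\frac{\partial\tilde o}{\partial(\partial^\alpha w)}\Big)^{\!\circ}\partial_\xi^\alpha .$$

The row vector $P_{\tilde o}\in\mathbb A[\partial_\xi]^N$ does not depend on $V$.

The ring $\mathbb A[\partial_\xi]$ is left Noetherian, since its associated graded ring for the order filtration is a polynomial ring over $\mathbb A$. The left module generated by all the $P_{\tilde o}$ is therefore generated by finitely many of them, coming from pairs $(o_i,\tilde o_i)\in\mathcal O$. For each pair in $\mathcal O$ we can thus fix operators $D_i\in\mathbb A[\partial_\xi]$ such that

$$(\delta_Vo)^\circ=\sum_iD_i\,(\delta_Vo_i)^\circ\qquad\text{for every available }V.\tag{2.6}$$

For $g\in\mathbb A'$, let $do[g]\in\mathbb A$ be the linearization of $o$ at $\mathbf f^b$ in the direction $(g,0)$. It is a finite $\mathbb A$-linear combination of derivatives of $g$ in $(\xi,q')$, restricted to $q'=q$. The variables $t$ and $b$ in $g$ are parameters.

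Let $\mathfrak T$ be the $\mathbb B$-module of all $g\in\mathbb A'$ such that

$$do[\lambda g]=\sum_iD_i\,do_i[\lambda g]\qquad\text{for all }\lambda\in\mathbb B\text{ and all pairs in }\mathcal O.\tag{2.7}$$

Then

$$V\in\mathfrak P,\quad V^\circ=(g,0)\quad\Longrightarrow\quad g\in\mathfrak T.\tag{2.8}$$

Indeed, (2.6) gives (2.7) for polynomials $\lambda(y)$. Both sides of (2.7) commute with multiplication by $t$ and $b$ and are continuous in the formal topology, so (2.7) follows for all $\lambda\in\mathbb B$.

**Step 2: Unique continuation from the diagonal.** Let $K$ bound the orders of the finitely many $do_i$. Call $g\in\mathbb A'$ *flat* if

$$\partial_{q'}^\alpha g\big|_{q'=q}=0\qquad\text{for }|\alpha|\le K.$$

Equivalently, $g$ lies in the ideal $(q'-q)^{K+1}$. We claim that

$$g\in\mathfrak T\text{ flat}\quad\Longrightarrow\quad\Lambda\partial_sg=0.\tag{2.9}$$

For such $g$, all $do_i[g]$ vanish. By (2.7), $do[g]=0$ for every pair in $\mathcal O$.

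We apply this to the hedging demand $o_*=\Pi[\partial_{y_1}\mathbf f]$, which is the coefficient of the output in the direction $\chi_1$. Evaluate $o_*$ at time $t+\tau$ in the state

$$(1+\epsilon\,\partial_s^j\Lambda)\,\mathbf f(\cdot+v),\qquad v=(v_s,v_y)\in\mathbb R^n .$$

By Lemma 2.8, its Taylor coefficients in $(\tau,v,\epsilon)$ of degree at most one in $\epsilon$ are first components of pairs in $\mathcal O$.

At $\mathbf f=\mathbf f^b$ the numerator of this expression vanishes, since $\mathbf f^b$ does not depend on $y$. The second component of the modified state is $e^{s+v_s+b}$, since $\Lambda e^s=0$. The linearization in the direction $(g,0)$ is therefore

$$-\frac{(1+\epsilon\,\partial_s^j\Lambda)\,\partial_s\partial_{y_1}g}{(1+\epsilon\,\partial_s^j\Lambda)\,\Lambda F^b},$$

evaluated at the point $\xi+v$ and the parameter $q'=(t+\tau,\xi,b+v_s)$.

Its coefficients of $\epsilon^0$ and $\epsilon^1$ vanish, so $\partial_s^j\Lambda\partial_s\partial_{y_1}g=0$ at these arguments for every $j\ge0$. As $t,b,\xi,v,\tau$ vary, these arguments parametrize the hypersurface $s+b=s'+b'$ in the variables of $\mathbb A'$. Since $\partial_s$ is transversal to it, $\Lambda\partial_s\partial_{y_1}g=0$ identically.

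The same holds for $y_1g$, which is also flat and in $\mathfrak T$. Subtracting $y_1$ times the first identity gives (2.9).

**Step 3: There is a nonzero $R\in\mathbb A[\partial_s]$ such that $RF^b$ is flat and belongs to $\mathfrak T$.** Put $H=\Lambda F^b$ and $C=H|_{q'=q}$. By S2, $C$ is a unit of $\mathbb A$. For a real polynomial $L$, let

$$H_L=L(\partial_s)\Lambda H,\qquad \omega_L=C^{-1}H_L\big|_{q'=q}\in\mathbb A .$$

Applying (2.8) to $L(\partial_s)\Lambda^2\mathbf f\in\mathfrak P$ gives $H_L\in\mathfrak T$. We distinguish two cases.

*Case I: $\partial_s\omega_L=0$ for every $L$.* Write $\omega_j$ for $\omega_L$ when $L(z)=z^j$. Taylor's formula in the last argument of $\Lambda^2F$ gives

$$\Lambda H=C(q')\sum_{j\ge0}\omega_j(q')\frac{(s+b-s'-b')^j}{j!}.$$

Thus $\partial_s^i\Lambda H/C(q')$ depends on $s$ and $s'$ only through $s-s'$. All its $q'$-derivatives, restricted to $q'=q$, lie in $\mathbb B$.

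For $\psi_1,\dots,\psi_M\in\mathbb B$, the series $\sum_i\psi_i\,\partial_s^i\Lambda H$ belongs to $\mathfrak T$. After division by the unit $C(q')$, its flatness is a homogeneous linear system over the integral domain $\mathbb B$. The number of equations does not depend on $M$. For large $M$ there is a nonzero solution, and we take $R=\sum_i\psi_i\,\partial_s^i\Lambda^2$.

*Case II: $\partial_s\omega_L\ne0$ for some $L$.* Fix such an $L$ and write $\omega=\omega_L$. Apply Lemma 2.8(iii) with

$$V=(\partial_s-1)\mathbf f,\qquad Z=L(\partial_s)\Lambda\mathbf f .$$

The second components of $V^\circ$ and $Z^\circ$ vanish. Moreover, $\partial_sV^\circ=(H,0)$ and $\Lambda Z^\circ=(H_L,0)$. Hence

$$\Gamma_{\mathbf f^b+\epsilon Z^\circ}(V^\circ,V^\circ)=\Big(-\frac{2H}{1+\epsilon\omega}+\frac{H+\epsilon H_L}{(1+\epsilon\omega)^2},\ 0\Big).$$

Taking the coefficient of $(-\epsilon)^k$ and using (2.8), we obtain

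$$\omega^kH+k\omega^{k-1}(H_L-\omega H)\in\mathfrak T,\qquad k\ge0.\tag{2.10}$$

We next show that

$$g_\varphi:=\varphi H+\frac{\varphi_s}{\omega_s}(H_L-\omega H)\in\mathfrak T\qquad\text{whenever }\varphi\in\mathbb A,\ \varphi_s\in\omega_s\mathbb A.\tag{2.11}$$

For each pair in $\mathcal O$, the map

$$\varphi\mapsto do[g_\varphi]-\sum_iD_i\,do_i[g_\varphi]$$

is a linear differential operator in $\xi$ with coefficients in $\mathbb A[1/\omega_s]$. By (2.10), it annihilates all polynomials in $(\omega,y)$.

Express it through the commuting derivations $\omega_s^{-1}\partial_s$ and $\partial_{y_i}-\omega_{y_i}\omega_s^{-1}\partial_s$, which act as partial derivatives with respect to $(\omega,y)$. Testing on monomials of increasing degree shows that all its coefficients vanish. Since $\lambda g_\varphi=g_{\lambda\varphi}$ for $\lambda\in\mathbb B$, this proves (2.11).

The map $L\mapsto\partial_s\omega_L$ is linear and nonzero. For any $M$, we can therefore choose $L_1,\dots,L_M$ of distinct degrees with every $\partial_s\omega_{L_i}\ne0$. Let $\psi_i\in\mathbb A$ satisfy

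$$\sum_i\psi_i\,\partial_s\omega_{L_i}=0.\tag{2.12}$$

The primitives $\varphi_i=\int_{s_0}^s\psi_i\,\partial_s\omega_{L_i}\,ds$ sum to zero. Adding the corresponding elements (2.11) gives

$$\sum_i\psi_i(H_{L_i}-\omega_{L_i}H)\in\mathfrak T .$$

Flatness of this series, together with (2.12), is a homogeneous linear system over $\mathbb A$ with a fixed number of equations. For large $M$ it has a nonzero solution. We take

$$R=\sum_i\psi_i\big(L_i(\partial_s)\Lambda-\omega_{L_i}\big)\Lambda,$$

which is nonzero because the degrees are distinct.

**Step 4: Finite rank.** By Steps 2 and 3, the nonzero operator $\Lambda\partial_sR\in\mathbb A[\partial_s]$ annihilates $F(q';s+b)$. Substitute $z=s+b$ and expand the coefficients in $(t-T,y-y_0,b)$. Since $F(q';z)$ does not involve these variables, some nonzero ordinary differential operator $R_0$ with coefficients in $\mathbb R[[z-s_0]]$ annihilates $F(q';z)$.

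By the Wronskian criterion, the kernel of $R_0$ in $\mathbb R[[z-s_0]]$ is finite-dimensional. Hence the analytic functions $\partial_{q'}^\alpha F(q_0;\cdot)$ span a finite-dimensional space $\mathcal S$.

If a finite linear combination of point evaluations annihilates $\mathcal S$, its value on $F(q';\cdot)$ is analytic in $q'$ with zero Taylor series at $q_0$, and so vanishes identically. Such functionals separate $\mathcal S$ from any function outside it. Therefore $F(q';\cdot)\in\mathcal S$ for all $q'$, which is (a). □

### 2.3 Proof of Theorem 2.6

Here $f_{b'}=0$, so $U$ does not affect the control.

**Step 1: The Hilbert polynomial.** Let $\mathbb K$ be the fraction field of the real analytic functions of $\xi'\in\mathbb R^n$. View $F_s$ as a $\mathbb K$-valued function of $\xi$. Let $\mathcal M=\mathbb K[\partial_{\xi'}]F_s$, filtered by the order of differentiation.

The $\mathbb K$-dimension of its $k$th term is the largest size of a minor of the matrix

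$$\big(\partial_{\xi'}^\alpha F_s(\xi';\xi)\big)_{|\alpha|\le k,\ \xi\in\mathbb R^n}$$

that is not identically zero in $\xi'$. This dimension is therefore $d_k$. A nonzero analytic function vanishes only on a null set, so almost every $\xi_0$ attains the maximum defining $d_k$ for all $k$.

The graded module $\operatorname{gr}\mathcal M$ is a nonzero quotient of a polynomial ring in $n$ variables over $\mathbb K$. By Hilbert's theorem, $d_k$ is eventually a polynomial whose degree $d=d(F)$ is the Krull dimension of this quotient [7, Chapters 12 and 13].

**Step 2: $d$ variables suffice.** By Noether normalization, $\operatorname{gr}\mathcal M$ is a finite module over the subring generated by $d$ generic linear forms [7, Chapter 13]. Their coefficients can be chosen real, because $\mathbb R$ is an infinite subfield of $\mathbb K$. Let them be the columns of an $n\times d$ matrix $B$.

By induction on the order, $\mathcal M$ is generated over $\mathbb K[B^\top\nabla_{\xi'}]$ by the entries of $v=(\partial_{\xi'}^\alpha F_s)_{|\alpha|\le k_0}$, for some $k_0$. Hence

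$$\partial_{\xi_i'}v=A_i(\xi',B^\top\nabla_{\xi'})\,v,\qquad i=1,\dots,n,\tag{2.13}$$

for matrices $A_i$ of differential operators. Their coefficients are analytic near almost every $\xi_0$.

The factor coefficients do not depend on $s$. Therefore $\partial_s\mathcal L^\pi=\widehat{\mathcal L}\,\partial_s$, where

$$\widehat{\mathcal L}=m\cdot\nabla_y+\tfrac12\operatorname{tr}(a\nabla_y^2)+\partial_s\circ\big(r+\pi(\kappa+\chi\cdot\nabla_y)+\tfrac12\pi^2(\partial_s-1)\big).$$

This operator does not involve $\xi'$. By uniqueness of formal solutions of a linear evolution equation, (2.13) remains true when $F_s$ is replaced by $f_s$ or by any $\xi$-derivative of $f_s$.

Put

$$w(t,\xi,\zeta)=\big(\partial_{\xi'}^\alpha f_s\big)_{|\alpha|\le k_0}(t,\xi;\xi+B\zeta),\qquad\zeta\in\mathbb R^d .$$

By (2.13), differentiation in $\xi_i$ at fixed $\xi'$ acts on $w$ as $\partial_{\xi_i}-A_i(\xi+B\zeta,\nabla_\zeta)$, and this rule can be iterated. Make this substitution in

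$$(\partial_t+\widehat{\mathcal L})\,\partial_{\xi'}^\alpha f_s=0,\qquad \pi=-\frac{(\kappa+\chi\cdot\nabla_y)f_s}{(\partial_s-1)f_s}\bigg|_{\xi'=\xi}.$$

The result is a system (2.4) with $e=d$ whose formal solution is $w$. It realizes the problem at $\xi_0$.

**Step 3: $d$ variables are necessary.** Let $\xi_0$ attain all the maxima $d_k$, and let a system with $e$ auxiliary variables realize the problem at $\xi_0$.

Varying $r$ shows that $\lambda\partial_s\mathbf f\in\mathfrak P$ for every polynomial $\lambda(\xi)$. By Lemma 2.8(ii), so is $\lambda\partial_s^j\mathbf f$ for $j\ge1$. For an operator $D$ with constant coefficients,

$$[\partial_{y_i}^2,\lambda D]=\lambda_{y_iy_i}D+2\lambda_{y_i}\partial_{y_i}D .$$

Induction on the order in $y$ now shows that $V=D\partial_s\mathbf f$ is available for every differential operator $D$ in $\xi$ with polynomial coefficients. Let $\mathcal G$ be the space of the corresponding functions $g=DF_s$.

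The output coefficient in the direction $\kappa$ is $\Pi[\mathbf f]=-(f_s/\Lambda f)|_{\xi'=\xi}$. Its linearization at the terminal state is the restriction to the diagonal of

$$Sg=(F_sg_{ss}-F_{ss}g_s)/(\Lambda F)^2 .$$

Apply to $\Pi[\mathbf f]$ at most $k$ operations, each a translation $\delta_{\partial_{\xi_i}\mathbf f}$ or a total derivative in $\xi_i$. The linearizations of the resulting observables at $\xi_0$ determine the $k$-jet of $Sg$ at $(\xi_0;\xi_0)$.

The translations are first order coefficients in the directions $r$ and $m$, so they have companions that raise the order by at most $p$. The corresponding observables of (2.4) thus involve derivatives of $w$ of order at most $p(k+1)$.

Let $\tilde\delta$ be a companion of $\delta_V$. By Lemma 2.7, the $k$-jet of $Sg$ is a fixed linear function of the values of $\tilde\delta(\partial^\alpha w)$, $|\alpha|\le p(k+1)$, at the base point. Consequently

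$$\dim\{k\text{-jets of }Sg:g\in\mathcal G\}\le N\binom{p(k+1)+n+e}{n+e}.\tag{2.14}$$

For a lower bound, take $g=(s-s_0)^2g_1$ with $g_1\in\mathcal G$. If $Q$ is the lowest nonzero homogeneous part of $g_1$, then that of $Sg$ is a nonzero multiple of $\partial_s^2((s-s_0)^2Q)$, which has the same degree. So the $k$-jet of $Sg$ determines that of $g_1$.

Let $k=2j$. By analyticity, the matrix with entries $\partial_{\xi'}^\alpha\partial_\xi^\gamma F_s(\xi_0;\xi_0)$, where $|\alpha|\le j$ and $\gamma$ is arbitrary, has rank $d_j$. Choose $d_j$ independent columns $\gamma_i$. The functions

$$(\xi-\xi_0)^\beta\,\partial_\xi^{\gamma_i}F_s\in\mathcal G,\qquad|\beta|\le j,$$

have independent $2j$-jets. Indeed, in a linear relation, the terms of lowest degree in $\xi-\xi_0$ would give a relation between the chosen columns.

Thus (2.14) yields $\binom{j+n}{n}d_j=O(j^{n+e})$, and hence $d\le e$. □

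## 3. Examples

We use the following elementary fact. If an open set of translates of an analytic function spans a finite-dimensional space, then so do its derivatives. The function then solves a linear ordinary differential equation with constant coefficients, so it is an *exponential polynomial* $\sum P_i(z)e^{\alpha_iz}$, with possibly complex $\alpha_i$. The converse is clear.

### 3.1 Utility depending on initial wealth

The extension proposed in [9] is

$$E_t[u(X_t,X_T)]-\lambda(t,X_t,Y_t)\big(E_t[X_T^\beta]-(E_t[X_T])^\beta\big),\qquad\beta\ge1 .$$

Let $u$ and $\lambda\ge0$ be analytic, with $\partial_x^2u(x',x)<0$. The deviation-risk term has rank at most two. By Theorem 2.5, an HJB system in $(t,x,y)$ realizes the problem if and only if

$$u(x',x)=\sum_{i=1}^k\gamma_i(x')\phi_i(x).$$

In particular:

- a utility of gains $v(x-x')$ qualifies exactly when $v$ is an exponential polynomial;
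- a utility of returns $v(x/x')$ qualifies exactly when $v(e^s)$ is an exponential polynomial;
- a power utility $x^{\alpha(x')}$, $0<\alpha<1$, qualifies exactly when $\alpha$ is constant.

A concrete negative example is $E_t[\log(1+X_T/X_t)]$. Here $F=\log(1+e^{s-s'})$ satisfies S3, with $F_s=1/2$ and $\Lambda F=-1/4$ on the diagonal. It has infinite rank, because $\log(1+e^s)$ has no entire extension. Regular equilibria exist on short horizons, but no system (2.4) with $e=0$ produces them in all markets near $c^0$.

### 3.2 Other deviation-risk measures

Let $u$ be analytic with $u''<0$, and let $D$ be analytic and convex. Two natural extensions of the utility-variance objective are

$$E_t[u(X_T)]-\big(E_t[D(X_T)]-D(E_t[X_T])\big)$$

and

$$E_t[u(X_T)]-E_t\big[D(E_t[X_T]-X_T)\big].$$

The first uses a Jensen gap, as in [9]. It has rank at most two, so it always admits an HJB system in the original variables.

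The second uses a central deviation, as in Wong et al. [18]. It admits such a system exactly when $D$ is an exponential polynomial. Even central moments qualify, whereas $D(z)=\sqrt{1+z^2}-1$ does not. For these objectives, this locates the boundary of the reduction discussed in [2, 5, 9].

### 3.3 Benchmarks and the doubling of variables

Let the factors include logarithms of benchmarks or price indices. Consider

$$F(\xi';\xi)=\int e^{\gamma\cdot(\xi-\xi')}\,\nu(d\gamma),$$

where $\nu$ is a probability measure with compact support in $\{0<\gamma_s<1\}$. This is a mixture of Cobb–Douglas utilities of growth, and it satisfies the hypotheses of Theorem 2.6.

By injectivity of the Laplace transform, $P(-\partial_{\xi'})F_s=0$ exactly when the polynomial $P$ vanishes on the support of $\nu$. Hence $d_k$ is the dimension of the space of polynomials of degree at most $k$ restricted to that support.

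If $\nu$ is uniform on a $d$-dimensional cube, then $d_k=\binom{k+d}{d}$ and $d(F)=d$. Every value $0,\dots,n$ therefore occurs. For $d=n$, no system (2.4) realizing the problem has fewer variables than the extended system of [4].

## 4. Conclusions

For analytic, locally risk averse utilities of terminal wealth, finite rank is necessary and sufficient for an HJB system in the original variables to realize the problem in all markets near a given Black–Scholes market. This answers the dimension reduction question of [9] for that class. For utilities of the initial and terminal states, in markets whose interest rate may depend on wealth, Theorem 2.6 gives the exact number of auxiliary variables at almost every state.

Our existence result is local in time, and we do not claim that the reduced systems of Theorem 2.6 are well posed in spaces of smooth functions. Non-analytic objectives, and the number of equations needed to approximate an equilibrium to a given accuracy, remain to be studied.

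## 5. Appendix

### 5.1 Proof of Proposition 2.4

Let $\|\cdot\|$ and $\|\cdot\|_2$ denote the parabolic Hölder norms of $C^{1/4,1/2}$ and $C^{5/4,5/2}$ on $[T-\epsilon,T]\times\mathbb R^n$, or on an indicated cylinder. If $v(T)=0$, then

$$\sup|v|\le\epsilon^{1/4}\|v\|,\qquad\|v\|+\|\nabla v\|\le C\epsilon^{1/4}\|v\|_2.\tag{5.1}$$

By S3, the terminal control $\pi_T=-\kappa(F_s+F_{b'})/\Lambda F$ belongs to $C_b^\infty$ and is bounded away from zero. Let

$$\mathcal B=\{\pi:\pi(T)=\pi_T,\ \|\pi-\pi_T\|\le1\}.$$

For small $\epsilon$, the operators $\mathcal L^\pi$, $\pi\in\mathcal B$, are uniformly elliptic. Solve the linear equations in (2.3), and let $\Psi(\pi)$ be the right-hand side of the formula for the control.

Apply the Schauder estimates [12, Theorem IV.5.1] after multiplying by weights $\exp(-C\sqrt{1+|\xi-\xi'|^2})$. They show that $e^{-s'}U$, $f$ and each $q'$-derivative of $f$ are bounded and Lipschitz in $\pi$ for the norm $\|\cdot\|_2$ on $\{|\xi-\xi'|\le2\}$. The constants are uniform in $\epsilon$ and in $q'$ with $|b'|\le1$. In particular, $\log U-s=O(\epsilon)$, and $\langle\Lambda\mathbf f\rangle$ is uniformly negative for small $\epsilon$.

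**Step 1: Contraction.** Take $\pi,\hat\pi\in\mathcal B$, a point $\xi_1$ and $\varrho\in(0,1)$. Let $S_\varrho$ be the cylinder over the ball of radius $\varrho$ about $\xi_1$. Call a quantity *small* if, uniformly in $\xi_1$, it is at most

$$(C\varrho^{1/2}+C_\varrho\epsilon^{1/4})\,\|\pi-\hat\pi\|.$$

Put $q_1=(T,\xi_1,0)$ and

$$\phi=f(\cdot;q_1)+F_{b'}(q_1;\xi_1)\,e^{-s_1}U,$$

and define $\hat\phi$ likewise. The difference $v=\phi-\hat\phi$ vanishes at $T$ and solves

$$(\partial_t+\mathcal L^\pi)v=-(\pi-\hat\pi)M,\qquad M=(\kappa+\chi\cdot\nabla_y)\partial_s\hat\phi+\tfrac12(\pi+\hat\pi)\Lambda\hat\phi .$$

The definition of $\pi_T$ gives $M(T,\xi_1)=0$. Hence $|M|\le C(\varrho^{1/2}+\epsilon^{1/4})$ on $S_\varrho$.

Let $\eta(\xi)$ be a cutoff supported in $S_\varrho$ and equal to one on $S_{\varrho/2}$. By (5.1), both $\|\eta(\pi-\hat\pi)M\|$ and $\|[\mathcal L^\pi,\eta]v\|$ are small. The Schauder estimate for $\eta v$ shows that $\|v\|_2$ is small on $S_{\varrho/2}$.

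For $D\in\{\partial_s,\partial_s\partial_{y_i},\Lambda\}$ we have

$$\begin{aligned}\langle D\mathbf f\rangle-D\phi={}&(\bar q-q_1)\cdot\int_0^1\nabla_{q'}Df\big(\cdot;q_1+\lambda(\bar q-q_1)\big)\,d\lambda\\&+\big(e^{s_1}f_{b'}(\cdot;\bar q)/U-F_{b'}(q_1;\xi_1)\big)\,e^{-s_1}DU .\end{aligned}$$

Each term is a product $AB$ whose factors are bounded and Lipschitz in $\pi$ for $\|\cdot\|$ on $S_\varrho$, with terminal values independent of $\pi$. The first factor vanishes at $(T,\xi_1)$, so $\|A(B-\hat B)\|$ is small. It contains no $\xi$-derivative of $\mathbf f$, so $\|(A-\hat A)\hat B\|$ is small by (5.1).

It follows that $\|\Psi(\pi)-\Psi(\hat\pi)\|$ is small on $S_{\varrho/2}$. This difference vanishes at $T$, so (5.1) also controls its Hölder quotients at distances greater than $\varrho/2$. Its global norm is therefore small. Choosing first $\varrho$ and then $\epsilon$, we make $\Psi$ a contraction with constant $1/2$.

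For the control $\pi_T$ all coefficients are smooth. Thus $\Psi(\pi_T)-\pi_T$ has bounded derivatives and vanishes at $T$, and its norm is at most $1/4$ for small $\epsilon$. Hence $\Psi$ maps $\mathcal B$ into itself and has a fixed point with $\|\pi-\pi_T\|\le1/2$.

**Step 2: Smoothness.** We use the parameter argument of Angenent [1]. Translate all data by $z\in\mathbb R^n$ and let $\Psi_z$ be the resulting map. On the unit ball of functions vanishing at $T$,

$$(z,v)\mapsto\Psi_z(\pi_T(\cdot+z)+v)-\pi_T(\cdot+z)$$

is a uniform contraction in $v$. It is smooth, because the linear solution operator depends smoothly on its coefficients in the weighted Hölder spaces and all derivatives of the data are controlled.

Its fixed point $(\pi-\pi_T)(\cdot,\cdot+z)$ is therefore smooth in $z$. Thus all $\xi$-derivatives of $\pi$ are bounded and Hölder continuous. Time derivatives follow by using the linear equations and the formula for $\pi$ alternately.

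So $\pi\in C_b^\infty$ solves (2.3) with $\langle\Lambda\mathbf f\rangle<0$, and is a regular equilibrium. □

### 5.2 Proof of Lemma 2.7

This is a version of the uniqueness of Chen–Fliess expansions [8]. Any finite set of generators comes from a single family of directions $c_i$. It suffices to compare the series $(\delta_{\alpha_k}\cdots\delta_{\alpha_1}o_{\alpha_0})_T$ for that family with their counterparts.

Let $\vartheta(\tau)$ be a polynomial curve, where $\tau=T-t$. For small $\epsilon$, the market $c^0+\epsilon\sum\vartheta_i(\tau)c_i$ is close to $c^0$. The coefficients of both formal solutions are smooth in $\epsilon$, and we expand them at $\epsilon=0$.

Along the formal solution, an observable satisfies

$$\frac{do}{d\tau}=\sum_\alpha\epsilon^{|\alpha|}\vartheta(\tau)^\alpha\,\delta_\alpha o .$$

Iterating, we find that the output is

$$\sum_{k\ge0}\sum_{\alpha_0,\dots,\alpha_k}\epsilon^{\sum|\alpha_i|}\,(\delta_{\alpha_k}\cdots\delta_{\alpha_1}o_{\alpha_0})_T\;\vartheta(\tau)^{\alpha_0}\int_{0<\tau_k<\dots<\tau_1<\tau}\prod_{i=1}^k\vartheta(\tau_i)^{\alpha_i}\,d\tau_i .$$

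Subtract the corresponding series for (2.4), and fix a power of $\epsilon$ and a monomial in $\xi-\xi_0$. We obtain $\sum_kI_k[\vartheta](\tau)=0$, where

$$I_k[\vartheta](\tau)=\int_{0<\tau_k<\dots<\tau_1<\tau}R_k\big(\vartheta(\tau),\vartheta(\tau_1),\dots,\vartheta(\tau_k)\big)\,d\tau_1\cdots d\tau_k .$$

The coefficients of the polynomials $R_k$ are the differences that must be shown to vanish.

Each $I_k[\vartheta]$ is a polynomial divisible by $\tau^k$, and

$$I_k[\vartheta(\lambda\,\cdot)](\tau)=\lambda^{-k}I_k[\vartheta](\lambda\tau).$$

Comparing powers of $\tau$ and $\lambda$ gives $I_k[\vartheta]=0$ for each $k$. In particular $R_0=0$.

For $k\ge1$, bounded pointwise approximation extends $I_k[\vartheta](1)=0$ to step functions with an arbitrary value $\vartheta(1)=v_0$. Let $\vartheta$ take the values $v_k,\dots,v_1$ on successive intervals of lengths $l_k,\dots,l_1$. The integral is a homogeneous polynomial in the $l_i$. It vanishes when they are positive with sum one, and hence vanishes identically. Its coefficient of $l_1\cdots l_k$ is $R_k(v_0,\dots,v_k)$, so $R_k=0$. □

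### 5.3 Proof of Lemma 2.8

Write $\Gamma=\Gamma_{\mathbf f}$. Let $\mathfrak M$ be the space of fields $G$ such that $\lambda G$ is available for every polynomial $\lambda(y)$. Only germs matter, so we may use directions that equal $\lambda$ near $y_0$.

By (2.5), the first order coefficients in the directions $r,m,a$ show that $\mathfrak M$ contains $\partial_s\mathbf f$, $\partial_{y_i}\mathbf f$ and $\partial_{y_i}\partial_{y_j}\mathbf f$. The mixed second order coefficients in two directions of $(\kappa,\chi)$ show that it contains $\Gamma(g,h)$ for

$$g,h\in\{\mathbf f,\partial_{y_1}\mathbf f,\dots,\partial_{y_\ell}\mathbf f\}.$$

Thus $V_{c^0}$ is available, and so is $\partial_t=\delta_{V_{c^0}}-\delta^{c^0}$. This proves (i) and shows that $\partial_s\mathbf f$ and $\Gamma(\mathbf f,\mathbf f)$ lie in $\mathfrak P$.

For $G\in\mathfrak M$ and $V\in\mathfrak P$, put

$$G\star V=G'(y_1V)-y_1G'V .$$

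Since $V$ is pointwise, $V'(\lambda G)=\lambda V'G$. Therefore

$$[\lambda G,\,y_1V]-[\lambda y_1G,\,V]=\lambda\,(G\star V),$$

and $G\star V\in\mathfrak M$.

For $V,Z\in\mathfrak P$, the Leibniz rule gives

$$(\partial_{y_1}^2\mathbf f)\star V=2\partial_{y_1}V,\qquad(\partial_{y_1}V)\star Z=V'Z .$$

The field $V'Z$ is pointwise, so it lies in $\mathfrak P$. Since $(\partial_s\mathbf f)'Z=\partial_sZ$, (ii) follows.

In the same way,

$$\begin{aligned}\Gamma(\mathbf f,\partial_{y_1}\mathbf f)\star V&=\Gamma(\mathbf f,V),\\ \Gamma(\partial_{y_1}\mathbf f,\partial_{y_1}\mathbf f)\star V&=2\Gamma(V,\partial_{y_1}\mathbf f),\\ \Gamma(V,\partial_{y_1}\mathbf f)\star Z&=\Gamma(V,Z).\end{aligned}$$

Hence $\Gamma(V_1,V_2)\in\mathfrak P$ for $V_1,V_2\in\mathfrak P+\mathbb R\mathbf f$.

Let $\Gamma^{(k)}(V_1,V_2;Z_1,\dots,Z_k)$ be the $k$th derivative of $\Gamma_{\mathbf f}$ with respect to its subscript, in directions $Z_i\in\mathfrak P$, with all arguments held fixed. We show by induction that it belongs to $\mathfrak P$. The case $k=0$ has just been proved.

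If the claim holds for $k$, then by (ii) the full derivative of this field in a direction $Z_{k+1}\in\mathfrak P$ lies in $\mathfrak P$. That derivative is $\Gamma^{(k+1)}$ plus terms $\Gamma^{(k)}$ in which one argument $V$ is replaced by $V'Z_{k+1}\in\mathfrak P$. These terms lie in $\mathfrak P$ by the induction hypothesis, so $\Gamma^{(k+1)}$ does too. Taking $V_1=V_2=V$ and all $Z_i=Z$ gives (iii). □
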